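# Rank-Based Coverage Control Can Strand Almost Every Agent: Worst-Case and Random Starts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rank-based coverage control, every point of the environment attracts every agent with weight $e^{-R/\lambda(t)}$, where $R$ is the agent's distance rank and $\lambda(t)$ decreases to zero. The law was proposed to keep agents from being stranded in Voronoi cells without information, which the Voronoi-based law permits for $n-1$ of $n$ agents. We determine how much it can guarantee in convex environments of dimension at least two. For $n\ge3$, the worst case over densities and initial positions is exactly $n-2$ stranded agents if $\int_0^\infty e^{-1/\lambda(t)}dt=\infty$, and $n-1$ otherwise. Our main result is that a large initial $\lambda$, slow cooling and random initial positions together gain at most one further agent. For every $n\ge4$, $\lambda(0)$ and $\eta\in(0,1)$, we construct a smooth density, with very unequal masses, on which every sufficiently slow schedule strands exactly $n-3$ agents with probability at least $1-\eta$. On that event, the team converges to a local minimum that costs at least $1/\eta$ times as much as five optimally placed agents.

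## I. Introduction

A team of mobile sensors is useful to the extent that its members share the work. In coverage control, a density function describes the work, and each agent serves the points that are closer to it than to any other agent. An agent whose cell carries no information contributes nothing. We call it *stranded* if this condition is permanent. In vector quantization, such an agent is called a dead unit.

Two kinds of gradient law are relevant here: Voronoi-based and rank-based. In [2], each agent moves towards the centroid of its own cell, and in [3], this law is combined with online estimation of the density. An agent whose cell has no information receives no input, so a single agent may be left to serve the whole environment.

Faghihi et al. [1] address this problem by letting every point attract all agents, with weights that decay in the distance rank and are cooled over time. Their cost function and its gradient are those of the neural gas algorithm of Martinetz, Berkovich and Schulten [4]. The work in [5] proves convergence of a batch version of neural gas, and reports experiments in which it performs well where $k$-means leaves prototypes idle. In [6], the two learning dynamics are compared for a few prototypes on Gaussian clusters.

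The closest negative results concern other algorithms. In [7], unions of balls are constructed on which randomly initialized Lloyd iteration fails with high probability, and [8] gives a similar result for expectation maximization (EM). In [9], the spurious local minima of $k$-means on separated mixtures are described. In the positive direction, [10] shows that spare components make gradient EM converge globally on well-separated Gaussian mixtures. We know of no earlier bound on the number of agents that rank-based cooling can strand.

In this paper, we show that in dimension at least two, ranking improves the worst case by at most one agent (Theorem 1). The examples behind that statement are simple, but they use weak inputs and chosen initial positions. Theorem 2 removes both features at the price of one agent. Given $n\ge4$, the initial value of $\lambda$ and a failure probability, one density strands $n-3$ agents from uniformly random initial positions under all sufficiently slow schedules. The limit is a local minimum of the coverage cost. Thus the local optimality asserted in [1, Theorem 1] holds in this example, but it cannot be strengthened to say that four agents are employed.

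Section II fixes notation, and Section III formulates the problem. Section IV contains the constructions and proofs. Section V discusses their scope, and Section VI concludes.

## II. Notations and Preliminaries

The Euclidean norm and inner product on $\mathbb R^N$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The first two coordinate vectors are $e$ and $f$, and $x(p)=\langle p,e\rangle$. The closed ball with center $p$ and radius $r$ is $B(p,r)$.

**Lemma 1 (Averaging).** *Let $\dot p=\mu(t)(c(t)-p)$, where $\mu\ge0$ and $c$ are bounded and measurable. Then*
$$p(t)=\alpha\,p(t_0)+(1-\alpha)\,\bar c,\qquad \alpha=\exp\Big(-\int_{t_0}^t\mu\Big),$$
*where $\bar c$ lies in the closed convex hull of $c([t_0,t])$. In particular, $p$ stays in any closed convex set that contains $p(t_0)$ and the values of $c$. If $c$ converges, so does $p$, and the limits agree when $\int^\infty\mu=\infty$.*

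**Proof.** The formula is variation of constants. It gives the last claim when $\int^\infty\mu=\infty$. Otherwise, the path of $p$ has finite length. ∎

## III. Problem Formulation

There are $n$ agents, at positions $P=(p_1,\dots,p_n)$, in a compact convex set $Q\subset\mathbb R^N$ with nonempty interior. Throughout, $N\ge2$. A *density* is an integrable function $\phi\ge0$ on $Q$ with positive integral. The Voronoi cell $V_i$ is the set of points of $Q$ to which no agent is closer than $p_i$. The coverage cost is
$$H(P)=\frac12\int_Q\min_i\|q-p_i\|^2\phi(q)\,dq .$$

**Definition 1 (Schedule).** A schedule is a positive $C^1$ function $\lambda$ on $[0,\infty)$ that decreases to zero. We write $\theta(t)=e^{-1/\lambda(t)}$ and $\theta_0=\theta(0)$.

**Definition 2 (Rank-based law [1]).** The rank $R_i(q)$ is the number of agents strictly closer to $q$ than agent $i$. With gain $\epsilon>0$, the law is
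$$\dot p_i=\epsilon\int_Q\theta^{R_i(q)}(q-p_i)\phi(q)\,dq=\epsilon M_i\,(c_i-p_i),\tag{1}$$
where $M_i=\int\theta^{R_i}\phi$ is the *weight* of agent $i$ and $c_i=M_i^{-1}\int q\,\theta^{R_i}\phi$ is its *target*.

**Definition 3 (Stranded agent).** Agent $i$ is stranded along a solution if $\int_{V_i(t)}\phi=0$ for all sufficiently large $t$.

Solutions are absolutely continuous, and we do not use uniqueness. The right side of (1) is continuous wherever the agents are distinct. They remain distinct in our constructions, so solutions exist there for all time.

Multiplying $\phi$ by a constant has the same effect as multiplying $\epsilon$ by it. Translating space or changing the unit of length, with masses fixed, leaves (1) and all cost ratios unchanged.

## IV. Proposed Constructions

We first allow arbitrary initial positions and then turn to random ones.

### A. Arbitrary Initial Positions

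**Theorem 1 (Exact worst case).** *Fix $n\ge3$, a gain and a schedule. The largest number of stranded agents, over all densities and solutions of (1), is $n-2$ if $\int_0^\infty\theta\,dt=\infty$, and $n-1$ otherwise. In each case, some density attains this number on an open set of initial configurations.*

**Proof.** *Upper bounds.* The cells cover $Q$, so at most $n-1$ agents are stranded. Suppose that agents $2,\dots,n$ are stranded. We show that $\int\theta<\infty$.

Let $m$ and $\bar q$ be the mass and centroid of $\phi$. For large $t$, agent 1 is the unique nearest agent to $\phi$-almost every point. Hence $\dot p_1=\epsilon m(\bar q-p_1)$, so $p_1\to\bar q$ and $\int\|\dot p_1\|<\infty$.

Since $\phi$ gives no mass to a hyperplane, the convex hull of its support contains a ball $B(\bar q,2r)$. For $i\ge2$, this hull lies in the half-space $\{q:\|q-p_1\|\le\|q-p_i\|\}$, which excludes $p_i$. Thus $d_i=\|p_i-p_1\|\ge r$ for large $t$. The target $c_i$ lies in the same half-space, which means $\langle c_i-p_i,p_i-p_1\rangle\le-d_i^2/2$. Therefore
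$$\dot d_i\le-\epsilon M_i r/2+\|\dot p_1\|.$$
At $\phi$-almost every point some agent has rank 1, so $\sum_{i\ge2}M_i\ge m\theta$. Summing over $i$ and integrating gives $\int\theta<\infty$.

*Attaining $n-1$ when $\int\theta<\infty$.* Put mass $m$ in a small interior ball $B(0,r)$, and start agent 1 in that ball. It stays there by Lemma 1. Start the others near distinct points of norm $4r$. While their norms exceed $3r$, their cells have no mass, and each travels at most $\epsilon m\operatorname{diam}(Q)\int\theta$. For small $m$, this situation persists forever.

*Attaining $n-2$.* After translating and rescaling, put equal masses in balls of radius $\kappa/4$ around the points $je\pm nf$, $1\le j\le n-2$. Assign two agents the reference positions $\frac{n-1}2e\pm nf$, and assign the others the positions $je$.

Fix $\kappa$ small, and suppose that all agents are within $\kappa$ of their references. On the ball around $je\pm nf$, the off-axis agent on that side has rank 0, the agent near $je$ has rank 1, and all others have larger rank. Each target is therefore within $\kappa/4+O(\theta)$ of its reference. This is at most $\kappa/2$ after a time $T$ that does not depend on the total mass.

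Choose the total mass so small that no agent travels more than $\kappa/4$ before $T$. By Lemma 1, agents that start within $\kappa/4$ of their references stay within $\kappa/2$ forever. The $n-2$ agents near the axis are stranded. ∎

**Remark 1.** Since $\theta\le\lambda$, the exponential schedules suggested in [1] have $\int\theta<\infty$. Their worst case equals that of the Voronoi-based law.

### B. Random Initial Positions

Fix $n\ge4$, $\lambda(0)=\lambda_0$ and $\eta\in(0,1)$. Rescale time so that $\epsilon=1$, and consider schedules with $|\dot\lambda|\le\nu$.

In the construction, a heavy *reservoir* first collects the team, which lines up along the $e$-axis. A narrow pair of light areas draws out two agents and places them slightly above and below the axis. The remaining areas form pairs so wide that these two agents are nearest to all of them. Each wide pair then draws one agent from the reservoir and holds it on the axis, with rank 1 at both ends.

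The difficulty is that the two ends of a wide pair can rank the agents differently while an agent passes between them, which would pull the team off the axis. We choose the masses so that this happens only while the pair is too light to matter. The pair must nevertheless become dominant before its own agent leaves the reservoir.

**Initial positions.** Take as origin an interior point of $Q$ at which $x$ is nearly minimal. The configurations with all $x(p_i)>0$ and with distinct norms $\|p_i\|$ then fill more than a fraction $1-\eta$ of $Q^n$. Let $\mathcal B$ be a compact subset of them that fills at least this fraction. Choose $K\ge2$ such that $\|p_i\|\le Kx(p_i)/2$ on $\mathcal B$, and set
$$\ell=\frac1{20K},\qquad L=\frac2\ell,\qquad \gamma=\frac{\theta_0^2+4}5<1.$$
Choose the unit of length so that $B(0,2L)\subset Q$. Label the agents so that $\|p_1(0)\|>\dots>\|p_n(0)\|$.

**Sites and masses.** There are $2n-3$ sites:

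| Name | Position | Mass of each site |
|---|---|---|
| reservoir | $0$ | $1$ |
| pair 2 | $s^\pm=e\pm\ell(e+f)$ | $m_2/2$ |
| pair $j$, $3\le j\le n-1$ | $w_j^\pm=a_je\pm Lf$ | $m_j/2$ |

Here $a_j=2\cdot3^{2-j}$ for $j\ge3$, and we set $a_2=1$. Thus pair $j$ has midpoint $a_je$. The density $\phi$ is any smooth function that puts the stated mass in the ball of radius $\rho$ around each site and vanishes elsewhere.

The masses are $m_j=\delta^{b_j}$. Set $b_2=n-3$ and $u_2=1$. For $3\le j\le n-1$, define
$$v_j=\Big(1+\frac1n\Big)u_{j-1},\qquad b_j=b_{j-1}+v_j,\qquad u_j=\frac{b_j}{n-1-j},$$
with $u_{n-1}=\infty$. Since $b_{j-1}=(n-j)u_{j-1}$ and $(n-2-j)(1+1/n)<n-j$, we have $v_j<u_j$. Put $\tau_j=(1+\frac1{2n})u_j$ for $j\le n-2$, and $\tau_{n-1}=v_{n-1}+1$. Then
$$1=u_2<\tau_2<v_3<u_3<\tau_3<\dots<\tau_{n-2}<v_{n-1}<\tau_{n-1}.\tag{2}$$
We measure the progress of cooling by the increasing variable $u$ defined by $\theta=\delta^u$.

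**Conventions.** Four small positive parameters are chosen in the order $\kappa,\delta,\rho,\nu$, each depending on everything before it. The symbol $o(1)$ denotes a quantity that the choice of $\delta,\rho,\nu$ makes arbitrarily small, uniformly in $\theta\in(0,\theta_0]$, the schedule and the configurations considered. Constants in $O(\cdot)$ depend on none of the four parameters.

A site *prefers* one agent to another if its whole ball is strictly closer to the first. It *gives* an agent a rank if that rank holds on the whole ball. We verify preferences at the centers, with margins independent of $\rho$ and $\nu$. They then hold on the balls.

**Reference positions.** Let $J_1=\{2\}$, and let $J_i=\{2,\dots,\min(i,n-1)\}$ for $i\ge2$. Define
$$g_{ij}=m_j\theta^{1+i-j},\qquad S_i=\frac{\sum_{j\in J_i}g_{ij}}{\theta^{n-i}},\qquad \xi_i=\frac{\sum_{j\in J_i}a_jg_{ij}}{\theta^{n-i}+\sum_{j\in J_i}g_{ij}}.\tag{3}$$
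Note that $\xi_i\le S_i$ and
$$g_{ij}/g_{i,j-1}=\delta^{v_j-u}.\tag{4}$$
Let $\theta^*=3^{-1/(n-3)}\delta$, at which $u=1+o(1)$. We have $S_2\le3$, or equivalently $\xi_2\le3/4$, exactly when $\theta\ge\theta^*$.

The following lemma shows that the reference positions leave the reservoir one at a time.

**Lemma 2 (Reference positions).**

(a) *For $i\ge3$, $S_i=o(1)$ if $u\le\tau_{i-1}$ or $i\ge n-1$.*

(b) *For $3\le i\le n-1$, $\xi_i\le a_i+o(1)$. For $2\le i\le n-2$ and $u\ge\tau_i$, $\xi_i=a_i+o(1)$.*

(c) *$\xi_{i+1}\le\gamma\xi_i$ for $i\ge2$. This also holds for $i=1$ when $\theta\ge\theta^*$.*

(d) *For $u\ge\tau_{n-1}$, $\xi_{n-1}=(1+o(1))a_{n-1}m_{n-1}$ and $\xi_n=o(\xi_{n-1})$.*

**Proof.** Let $3\le i\le n-1$, and fix $u'\in(v_i,u_i)$. For $j\in J_i$, the ratio $g_{ij}/\theta^{n-i}$ is a power of $\delta$ whose exponent is affine in $u$ and positive at $u=0$. By (4), its exponent at $u'$ is at least the one for $j=i$, which is $b_i-(n-1-i)u'>0$. Hence $S_i=o(1)$ for $u\le u'$, a range that includes $u\le\tau_{i-1}$. For $i\ge n-1$, we always have $S_i\le\sum_jm_j$. This proves (a).

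For $u\ge u'$, (4) gives $g_{ij}=o(g_{ii})$ for $j<i$. Together with the preceding bound on $S_i$, this yields $\xi_i\le a_i+o(1)$ for all $u$. For $2\le i\le n-2$ and $u\ge\tau_i$, we also have
$$\theta^{n-i}/g_{ii}=\delta^{(n-1-i)(u-u_i)}=o(1),$$
which completes (b).

If $2\le i\le n-2$ and $u\ge\tau_i$, then (b) gives $\xi_{i+1}/\xi_i\le2/3+o(1)<\gamma$. In the other cases with $i\ge2$, passing from $i$ to $i+1$ multiplies each ratio $g_{ij}/\theta^{n-i}$ by $\theta^2$. The new term $j=i+1$ is either absent or, by (4), negligible relative to the term $j=i$. Using (a),
$$\frac{\xi_{i+1}}{\xi_i}\le(1+o(1))\,\theta^2(1+S_i)\le(1+o(1))(\theta^2+S_{i+1})=\theta^2+o(1)<\gamma.\tag{5}$$
For $\theta\ge\theta^*$, we have $\xi_2/\xi_1=(\theta^2+S_2)/(1+S_2)\le(\theta_0^2+3)/4<\gamma$. This proves (c). Part (d) follows from (a), (4) and (5). ∎

In particular, for fixed $\delta$, the functions $\xi_1,\dots,\xi_{n-1}$ are bounded away from zero. Set $r_i=\kappa\xi_i$ for $i<n$, and $r_n=\kappa\xi_{n-1}$. Agent $i$ is *on track* if $\|p_i-\xi_ie\|\le r_i$. Let $\Sigma$ be the segment $[e,s^+]$, and let $\Delta$ be the triangle with vertices $\frac34e$, $e$ and $s^-$.

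**Definition 4 (Regular configuration).** A configuration is regular at $\theta$ if agents $3,\dots,n$ are on track and one of the following holds:

- **Case I:** $\theta\ge\theta^*$, and agents 1 and 2 are on track.
- **Case II:** $\theta\le\theta^*$ and $u\le\tau_2$, and $p_1,p_2$ are within $2\kappa$ of $\Sigma,\Delta$, respectively.
- **Case III:** $u\ge\tau_2$, and $p_1,p_2$ are within $\kappa$ of $s^+,s^-$, respectively.

The *tracked* agents are all agents in Case I, and agents $3,\dots,n$ in the other cases.

**Lemma 3 (Ranks).** *In a regular configuration, the following hold for every tracked agent $i$.*

(a) *The reservoir gives it rank $n-i$, and both sites of pair 2 give it rank $i-1$. In Cases II and III, agents 1 and 2 come last at the reservoir and first at pair 2, in some order.*

(b) *On both balls of a pair $j\ge3$, its rank is at least $1+i-j$.*

(c) *In Case III, $w_j^+$ prefers agent 1, and $w_j^-$ prefers agent 2, to all other agents. If also $u\ge\tau_{j-1}$, the next agents at both sites are $j,j+1,\dots,n$, in this strict order.*

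**Proof.** Let $h<i$ be tracked. By Lemma 2(c),
$$\|p_h\|\ge(1-\kappa)\xi_h>(\gamma+\kappa)\xi_h\ge\|p_i\|.$$
Moreover, $r_h,r_i\le\kappa\xi_h$ and $\xi_h-\xi_i\ge(1-\gamma)\xi_h$. Hence, for every site $w$,
$$\|p_i-w\|^2-\|p_h-w\|^2=(\xi_h-\xi_i)\big(2x(w)-\xi_h-\xi_i+O(\kappa)\big).\tag{6}$$
For $w=s^\pm$, this is positive because $2x(w)\ge1.9$ and $\xi_h+\xi_i\le7/4$.

In Case II, the tracked agents are within $o(1)$ of the origin, while agents 1 and 2 are within $1/3$ of both $s^\pm$. In Case III, the tracked agents have norm at most $0.7$, while agents 1 and 2 are within $0.15$ of both $s^\pm$. Since $\|s^\pm\|\ge0.95$, part (a) follows.

For a pair $j\ge3$ and tracked agents $h<i$, (6) gives two rules:

- If $\xi_h\le a_j+o(1)$, both sites prefer $h$ to $i$, since $2a_j-\xi_h-\xi_i\ge(1-\gamma)a_j-o(1)$. By Lemma 2, this applies whenever $h\ge j$.
- If $3\le h<j$ and $u\ge\tau_{j-1}$, both sites prefer $i$ to $h$, since $\xi_h\ge3a_j-o(1)$.

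In Case III, we use $L\ell=2$. The squared distance to $w_j^+$ is below $L^2-2$ for agent 1, above $L^2+3$ for agent 2, and between $L^2-1$ and $L^2+1$ for tracked agents. At $w_j^-$, agents 1 and 2 exchange roles. With the two rules, this proves (c).

Part (b) is trivial for $i<j$. For $i\ge j$, agents $j,\dots,i-1$ are preferred to $i$, so each site needs one more preferred agent.

- In Case III, it is supplied by (c).
- In Cases I and II with $j\ge4$, it is agent 3, because $\xi_3=o(1)$.
- In Case I with $j=3$, it is agent 2, by (6) and $2a_3-\xi_2-\xi_i\ge4/3-3/4-o(1)$.
- In Case II with $j=3$, we have $\|p_i-w_3^\pm\|^2=L^2+4/9+o(1)$. Both $\|p_1-w_3^+\|^2$ and $\|p_2-w_3^-\|^2$ are at most $L^2+(1/3+\ell)^2+O(\kappa)$, which is smaller. ∎

The next lemma shows that the ranks left undetermined have a negligible effect.

**Lemma 4 (Targets).** *In a regular configuration, $\|c_i-\xi_ie\|=o(r_i)$ for every tracked agent $i$.*

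**Proof.** In Cases I and II, put $k=2$. In Case III, let $k$ be the largest $j\in J_i$ with $j\ge3$ and $u\ge\tau_{j-1}$. By Lemma 3, the reservoir contributes weight $\theta^{n-i}$ to agent $i$. Each pair $j\le k$ contributes weight $g_{ij}$, divided equally between its sites.

Consider a pair $j>k$. If $u\le\tau_k$, its weight is at most $g_{ij}$ by Lemma 3(b), and $g_{ij}=o(g_{ik})$ by (2) and (4). The terms $j>k$ in (3) are then $o(g_{ik})$ as well.

If $u>\tau_k$, we are in Case III, and the maximality of $k$ forces $k=i$. Then (3) has no terms $j>k$. By Lemma 3(c), the weight of pair $j$ is at most $m_j\theta=o(g_{ii})$.

The numerator and denominator of $\xi_i$ are both at least $a_kg_{ik}$, and all sites have norm $O(1)$. Hence $c_i=\xi_ie+o(\xi_i)+O(\rho)$. Since $r_i\ge\kappa\xi_i$ and $\inf_\theta r_i>0$, the claim follows. ∎

We now show that all initial configurations in $\mathcal B$ lead to the same formation.

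**Lemma 5 (Alignment).** *Every solution starting in $\mathcal B$ reaches a time at which $\theta>\theta^*$ and $\|p_i-\xi_ie\|\le r_i/2$ for all $i$.*

**Proof.** *Step 1: collapse towards the reservoir.* Let $\bar p_i(t)=\exp(-\theta_0^{n-i}t)\,p_i(0)$. The norms of these points are strictly ordered. On bounded time intervals, the gaps between them are bounded below uniformly on $\mathcal B$. Choose $T_0$, depending only on $\mathcal B$ and $\theta_0$, such that
$$\|\bar p_1(T_0)\|\le\ell/2,\qquad\|\bar p_{i+1}(T_0)\|\le\ell\|\bar p_i(T_0)\|/2.$$
While the reservoir gives the ranks $n-i$ and $t\le T_0$, we have $\dot p_i=-\theta_0^{n-i}p_i+o(1)$. Thus $p_i=\bar p_i+o(1)$, and these ranks persist until $T_0$. The points $z_i=p_i(T_0)$ satisfy
$$\|z_1\|\le\ell,\qquad\|z_{i+1}\|\le\ell\|z_i\|,\qquad x(z_i)\ge\|z_i\|/K=20\ell\|z_i\|.\tag{7}$$
Their norms are bounded below independently of $\delta$.

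*Step 2: alignment by pair 2.* In this step, $\xi_i$ is evaluated at $\theta_0$, so $\xi_i=(1+o(1))m_2\theta_0^{2i-1-n}$. Define $T_1$ by $\exp(-\theta_0^{n-1}(T_1-T_0)/2)=m_2^2$. Since $\nu$ is chosen last, $\theta=\theta_0+o(1)$ on $[0,T_1]$.

Suppose that on $[T_0,t)$, where $t\le T_1$, the reservoir gives the ranks $n-i$ and pair 2 gives the ranks $i-1$. The other pairs have total mass $o(m_2)$. On this interval we therefore have $M_i=\theta_0^{n-i}+o(1)$ and $c_i=\xi_ie+o(m_2)$. Lemma 1 gives, at time $t$,
$$p_i=\xi_ie+\alpha_iz_i+o(D_i),\qquad D_i=\xi_i+\alpha_i\|z_i\|,$$
where $1\ge\alpha_1\ge\dots\ge\alpha_n$. This formula also holds at $t=T_0$.

By (7), $x(z_i)\ge x(z_{i+1})>0$. With Lemma 2(c), this gives
$$\|p_i\|^2-\|p_{i+1}\|^2\ge(1-\gamma^2)\xi_i^2+(1-\ell^2)\alpha_i^2\|z_i\|^2-o(D_i^2)>0.$$
For $s=s^\pm$, (7) gives $\langle s,z_i\rangle\ge18\ell\|z_i\|$ and $\langle s,z_{i+1}\rangle\le2\ell\|z_i\|$. Also $\|p_i\|^2\le2\ell\alpha_i\|z_i\|+o(D_i)$. Therefore
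$$\begin{aligned}\|p_{i+1}-s\|^2-\|p_i-s\|^2&\ge2\langle s,p_i-p_{i+1}\rangle-\|p_i\|^2\\&\ge(1-\gamma)\xi_i+30\ell\alpha_i\|z_i\|-o(D_i)>0.\end{aligned}$$
The assumed ranks thus hold at $T_0$ and cannot fail before $T_1$. At $T_1$, we have $\alpha_i\le m_2^2$, so $p_i=\xi_ie+o(m_2)$. Replacing $\theta_0$ by $\theta(T_1)$ changes $\xi_i$ by $o(m_2)$, whereas $r_i$ has order $\kappa m_2$. ∎

It remains to separate agents 1 and 2. Pair 2 is tilted for this purpose.

**Lemma 6 (Separation).** *Suppose that $\|p_i-\xi_ie\|\le r_i/2$ for $i=1,2$ when $\theta=\theta^*$. For as long as $u\le\tau_2$ and agents $3,\dots,n$ remain on track, $p_1$ and $p_2$ stay within $\kappa$ of $\Sigma$ and $\Delta$, respectively. If this lasts until $u=\tau_2$, they are then within $\kappa/2$ of $s^+$ and $s^-$.*

**Proof.** Initially, $p_1$ is within $\kappa/2+o(1)$ of $e$, and $p_2$ is within $\kappa/2$ of $\frac34e$. In Case II, we have $\theta=o(1)$. By Lemma 3(a), the reservoir contributes weight at most $\theta^{n-2}\le m_2\theta/3$ to either agent. The wide pairs contribute $O(m_3)=o(m_2\theta)$.

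Suppose that $s^+$ prefers agent 1. Agent 1 then receives weight $m_2/2$ from $s^+$ and at most that much from $s^-$, so $c_1$ is within $o(1)$ of $\Sigma$. Agent 2 receives $m_2\theta/2$ from $s^+$ and at least that much from $s^-$. Hence
$$c_2\text{ is within }o(1)\text{ of a segment }[\beta e,s^-],\qquad \tfrac34\le\xi_2\le\beta\le1.\tag{8}$$
This segment lies in $\Delta$. By Lemma 1, the two agents stay within $\kappa$ of $\Sigma$ and $\Delta$ while $s^+$ prefers agent 1.

That preference holds while $x(p_2)\le1-\frac32\ell$, because then $\|p_2-s^+\|\ge\frac52\ell$ and $\|p_1-s^+\|\le\sqrt2\ell+\kappa$. For $u\ge1+\frac1{6n}$, we have $\xi_2=1-o(1)$, and (8) gives $x(c_2)\ge1-\ell-o(1)$. The time spent in any fixed interval of $u$ tends to infinity as $\nu\to0$, while $M_i\ge\theta^{n-1}$. Therefore $x(p_2)$ reaches $1-\frac32\ell$ before $u=1+\frac1{3n}$. At that moment,
$$\|p_2-s^-\|\le\tfrac{\sqrt5}2\ell+\kappa<1.15\,\ell.$$

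While $\|p_2-s^-\|\le1.2\,\ell$, the site $s^-$ prefers agent 2, since $\|p_1-s^-\|\ge\sqrt2\ell-\kappa$. The site $s^+$ still prefers agent 1, since $\|p_2-s^+\|\ge(2\sqrt2-1.2)\ell>1.6\,\ell$. Consequently,
$$c_1=s^++o(1),\qquad c_2=s^-+o(1).\tag{9}$$
By Lemma 1, $\|p_2-s^-\|$ stays below $1.15\,\ell$, so (9) persists. For small $\nu$, both agents are within $\kappa/2$ of their sites when $u=\tau_2=1+\frac1{2n}$. ∎

The following theorem combines these lemmas.

**Theorem 2 (Random initial positions).** *Let $n\ge4$, $\lambda_0>0$ and $\eta\in(0,1)$. There are a smooth density supported on $2n-3$ disjoint balls, a number $\nu>0$, and a set $\mathcal B\subset Q^n$ of relative volume at least $1-\eta$ with the following property. For every gain $\epsilon$, every schedule with $\lambda(0)=\lambda_0$ and $|\dot\lambda|\le\nu\epsilon$, and every solution of (1) starting in $\mathcal B$:*

1. *exactly $n-3$ agents are stranded;*
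2. *the solution converges to a local minimizer $P_\infty$ of $H$;*
3. *$H(P_\infty)$ is at least $1/\eta$ times the optimal cost of five agents.*

**Proof.** Use the construction above, with $\epsilon=1$. We first show that the configuration is regular at all times after the one given by Lemma 5. It suffices to show that, while it is regular, every distance bound in Definition 4 holds strictly.

Suppose first that $u\le\tau_{n-1}$. For fixed $\delta$, both $M_i\ge\theta^{n-1}$ and $r_i$ are bounded below on this range. Also $|\dot\xi_i|+|\dot r_i|\le C\nu$, where $C$ may depend on $\delta$. If a tracked agent satisfies $\|p_i-\xi_ie\|\ge r_i/2$, Lemma 4 gives
$$\frac d{dt}\Big(\|p_i-\xi_ie\|-\frac{r_i}2\Big)\le-\frac{M_ir_i}4+C\nu<0.$$
Tracked agents therefore stay within $r_i/2$ of their references.

This carries Case I to $\theta=\theta^*$. Together with Lemma 6, it carries Case II to $u=\tau_2$, where Case III begins. Throughout Case III, agents 1 and 2 each receive weight $m_2/2$ from their own site. They receive at most $m_2\theta/2+\theta^{n-2}+O(m_3)=o(m_2)$ from all other sites. Thus (9) holds, and they stay within $\kappa/2$ of $s^+$ and $s^-$.

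Now suppose that $u\ge\tau_{n-1}$ and $i\ge3$. By Lemma 2(b) and (d), $\xi_i$ and $r_i$ vary by only $o(r_i)$ over this whole range. Consider the fixed ball $B(\xi_ie,r_i/2)$ evaluated at $u=\tau_{n-1}$. It contains $p_i$ at that time, and it contains all later targets by Lemma 4. By Lemma 1, the agent never leaves it, so it remains strictly on track. Regularity therefore holds forever.

*Stranding.* In Case III, the reservoir belongs to the cell of agent $n$. The balls around $s^+$ and all $w_j^+$ belong to agent 1, and those around $s^-$ and all $w_j^-$ belong to agent 2. These preferences are strict, so exactly the agents $3,\dots,n-1$ are stranded.

*Convergence.* For $u\ge\tau_{n-1}$, each agent attains its smallest rank on a fixed set of balls. For agents $1,2,n$, these are the balls just listed. For $3\le i\le n-1$, Lemma 3 shows that the smallest rank is 1. It is attained exactly on pair $i$, together with the reservoir when $i=n-1$. Hence every target converges as $\theta\to0$, and so does every agent by Lemma 1.

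The weights of agents $1,2,n$ are bounded below, so these agents converge to the centroids of their balls. The preferences have uniform margins and remain strict at $P_\infty$. Near $P_\infty$, the cost is therefore a fixed convex quadratic in $p_1,p_2,p_n$, which is minimized at those centroids.

*Cost.* The balls of pair 3 are at distance at least $L/2$ from every agent, so $H(P_\infty)\ge m_3L^2/8$. Five agents placed at $0$, $s^\pm$ and $w_3^\pm$ have cost $O(\rho^2+\sum_{j\ge4}m_j)=o(m_3)$. The ratio exceeds $1/\eta$ for small $\delta$ and $\rho$. ∎

**Remark 2.** One density works for all sufficiently slow schedules, whether exponential, logarithmic or slower. Conversely, fix any gain and any schedule with bounded derivative. Multiplying the density by a large constant makes Theorem 2 apply to them.

## V. Discussion

*1) Estimated densities.* The construction does not need exact symmetry or exact knowledge of $\phi$. Suppose that agent $i$ uses an estimate with $(1-\rho)\phi\le\hat\phi_i(\cdot,t)\le(1+\rho)\phi$ at all times. Its weight changes by a factor $1+O(\rho)$ and its target by $O(\rho)$, and the proof of regularity absorbs both errors. Exactly $n-3$ agents are still stranded. We have not analyzed the adaptation law of [1] from inaccurate initial estimates.

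*2) Mass hierarchy.* The masses are very unequal. For $n=6$, the exponents $b_2,\dots,b_5$ are approximately $3$, $4.17$, $6.60$ and $14.29$. The density depends on $Q$, $n$, $\lambda_0$ and $\eta$, and we have not computed explicit values of $\delta$, $\rho$ or $\nu$. The results limit what can be guaranteed for all densities. They do not conflict with the favorable simulations in [1] and [5].

*3) Limitations and future works.* For random initial positions and slow schedules with $\int\theta=\infty$, our bounds are $n-3$ and $n-2$, and we do not know which is exact. Both the $n-2$ and the $n-3$ constructions need a second dimension. The line, areas of comparable mass, and the stochastic and batch forms of neural gas are not treated here.

## VI. Conclusion

In convex environments of dimension at least two, rank-based weighting lowers the worst-case number of stranded agents from $n-1$ to $n-2$, and only when $\int e^{-1/\lambda}dt$ diverges. On suitable smooth densities, it strands $n-3$ agents from most initial configurations, however slowly it is cooled. A guarantee that the whole team is employed therefore requires either assumptions on the density or a change in the control law.

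## References

[1] M. Faghihi, M. Yadegar, M. Bakhtiaridoust, N. Meskin, J. Sharifi and P. Shi. Distributed optimal coverage control in multi-agent systems: Known and unknown environments. arXiv:2310.13557.

[2] J. Cortés, S. Martínez, T. Karatas and F. Bullo. Coverage control for mobile sensing networks. *IEEE Transactions on Robotics and Automation*, 20(2):243–255, 2004.

[3] M. Schwager, D. Rus and J.-J. Slotine. Decentralized, adaptive coverage control for networked robots. *International Journal of Robotics Research*, 28(3):357–375, 2009.

[4] T. Martinetz, S. Berkovich and K. Schulten. "Neural-gas" network for vector quantization and its application to time-series prediction. *IEEE Transactions on Neural Networks*, 4(4):558–569, 1993.

[5] M. Cottrell, B. Hammer, A. Hasenfuß and T. Villmann. Batch and median neural gas. *Neural Networks*, 19:762–771, 2006.

[6] A. Witoelar, M. Biehl, A. Ghosh and B. Hammer. On the dynamics of vector quantization and neural gas. In *Proc. ESANN*, pages 127–132, 2007.

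[7] P. Awasthi, A. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar and R. Ward. Relax, no need to round: Integrality of clustering formulations. In *Proc. ITCS*, 2015.

[8] C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright and M. Jordan. Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. In *Advances in Neural Information Processing Systems*, 2016.

[9] W. Qian, Y. Zhang and Y. Chen. Structures of spurious local minima in $k$-means. arXiv:2002.06694.

[10] M. Zhou, W. Xu, M. Fazel and S. S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584.
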